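\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diam}{\operatorname{diam}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\renewcommand{\P}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}

\title{A Short Proof of the Consistency of Online Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Denil, Matheson and de Freitas showed that their online random forest is
  consistent when the features have a density bounded from above and below. We
  give a short proof of this theorem, including its bounded memory version. The
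  same proof gives almost sure convergence and needs only that no feature has an
  atom.
\end{abstract}

\section{Introduction}

A random forest classifies a point by polling a collection of randomized
decision trees \citep{breiman01}. In an online forest the trees grow while the
data arrive, and a split cannot be revised once it has been made.

The first consistency theorem for such a forest is due to \citet{denil13}. Their
proof estimates the state of a tree at a finite time. It bounds the wait for a
split, for a sequence of splits, and for a leaf to be given memory, and then
appeals to a general theorem on partitioning rules. Twelve lemmas and
propositions are used along the way.

In this paper we let the algorithm run forever and study the set of all nodes it
ever creates. Two convergent series, one for the sizes of the nodes and one for
the errors in their estimates, then take the place of all the waiting time
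bounds. The same two series settle the question of memory. We use no earlier
result about trees or partitioning rules. Apart from basic measure theory, the
tools are Hoeffding's inequality, the Borel--Cantelli lemma and the strong law
of large numbers.

\section{Related Work}

Growing a tree from a stream by keeping candidate splits in its leaves goes back
to the Hoeffding tree of \citet{domingos00}, which also limits memory by ranking
the leaves. \citet{saffari09} build an online forest from trees of a similar
kind.

The closest work to ours is that of \citet{denil13}, whose algorithm and theorem
are the subject of this paper. Theirs is the only earlier proof of the theorem
that we know of. The same authors apply their method to an offline regression
forest in \citet{denil14}. We keep several of their ideas: the mechanism that
forces a leaf to split, the use of the event that a leaf has a single candidate
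dimension, and the observation that a leaf with no error needs no further
splits. They also argue that deep leaves have too little mass to keep another
leaf waiting, using Hoeffding's inequality and a union bound over a level of the
tree. We apply this bound to all estimates and all sample sizes at once.

Our way of shrinking the cells, by summing mass times side length over a level
of the tree, is adapted from the analysis of median trees in
\citet[Section~20.3]{devroye96}. Nonatomic marginals are the hypothesis there as
well, and in the related work of \citet{biau13}. Controlling estimation error
uniformly, so that the partition may depend on the labels, is the approach of
\citet{gordon84} and \citet{lugosi96}, and our approximation of the posterior by
continuous functions is standard in that literature. That a vote of consistent
classifiers is consistent was shown by \citet{biau08}.

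Later consistency results concern other algorithms. \citet{mourtada17} prove
universal consistency for a version of the Mondrian forest of
\citet{lakshminarayanan14}, whose partitions do not depend on the data.
\citet{bladt26} give elementary proofs of weak and strong consistency for
offline honest forests, assuming a continuous density bounded from above and
below and a partition that does not depend on the estimation sample. In the
algorithm studied here the partition does depend on that sample. Finally,
\citet{amoukou26} point out, in the context of split selection, that online
trees call for concentration bounds that remain valid at data dependent times.

\section{Online Random Forests with Stream Partitioning}
\label{sec:algorithm}

This section recalls the algorithm of \citet{denil13}. The data
$(X_1,Y_1),(X_2,Y_2),\ldots$ are independent copies of a pair $(X,Y)$ with
values in $\R^D\times\{1,\ldots,c\}$, and $\mu$ is the law of $X$. The
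parameters are integers $M,m\ge1$, numbers $\lambda,\tau\ge0$, a fringe size
$F\in\{1,2,\ldots,\infty\}$, and finite positive sequences
$\alpha(d)\le\beta(d)$, where $\alpha$ is nondecreasing and
\begin{align}
  d/\alpha(d)\to0 \quad\text{as } d\to\infty.
  \label{eq:alpha}
\end{align}
These conditions on $\alpha$ and $\beta$ are those of
\citet[Section~3.3]{denil13}.

\subsection{Forest Construction}

The forest has $M$ trees. They all read the same data, and each makes its own
independent random choices.

\subsection{Tree Construction}

We identify each node with a rectangle in $\R^D$. The root is $\R^D$ and has
depth $0$. Splitting $A$ in dimension $j$ at threshold $\theta$ gives the
children $A\cap\{x_j\le\theta\}$ and $A\cap\{x_j>\theta\}$. The leaf containing
$x$ at time $t$ is written $A_t(x)$.

A tree marks each arriving point, independently of everything else, as a
\emph{structure} point or an \emph{estimation} point. Both marks have fixed
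positive probability. A third mark, for points to be ignored, is also allowed.

\subsection{Leaf Splitting Mechanism}

Only \emph{active} leaves can be split (see Section~\ref{sec:memory}). On
activation a leaf draws $\min(1+\operatorname{Poisson}(\lambda),D)$ distinct
candidate dimensions uniformly at random. (Drawing them when the leaf is created
is equivalent, since they are not used before activation.) Each of the next $m$
structure points to fall in the leaf creates one candidate split in every
candidate dimension, with its own coordinate as the threshold. Each candidate
split has two \emph{candidate children}.

The \emph{lifetime} of a node starts when it is created as a candidate child, or
at time $0$ for the root. A node counts the estimation points that fall in it
throughout its lifetime. In a leaf of depth $d$, a candidate split is
\emph{valid} once both of its children have counted at least $\alpha(d)$
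estimation points.

\subsection{Structural Statistics}

Candidate splits are ranked by their information gain, computed from the labels
of structure points. Suppose a structure point falls in an active leaf of depth
$d$ that has a valid candidate. The best valid candidate is used to split the
leaf if its gain exceeds $\tau$, or if the leaf has counted at least $\beta(d)$
estimation points. The formula for the gain plays no part in the proof.

\subsection{Prediction}

Let $A$ be a leaf at time $t$, and let $\hat\eta_t^k(A)$ be the frequency of
class $k$ among the estimation points it has counted, with $0/0=0$. The tree
estimates the posterior and predicts by
\begin{align*}
  \eta_t^k(x)=\hat\eta_t^k(A_t(x)),
  \qquad
  g_t(x)=\arg\max_k\eta_t^k(x).
\end{align*}
The forest prediction $g_t^{(M)}(x)$ is a class with the most votes among the
$M$ trees. Here and below, ties are broken by any fixed rule.

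\subsection{Memory Management}
\label{sec:memory}

The active leaves form the \emph{fringe}, which has $F$ places. The root starts
in the fringe, and a leaf stays there until it is split. After a split the two
children join the inactive leaves, and vacant places are given to inactive
leaves in decreasing order of the score
\begin{align*}
  \hat s_t(A)=\hat p_t(A)\,\hat e_t(A).
\end{align*}
Here $\hat p_t(A)$ is the fraction of all estimation points arriving in the
lifetime of $A$ that fell in $A$, and $\hat e_t(A)=1-\max_k\hat\eta_t^k(A)$ is
the empirical error rate in $A$. \citet{denil13} describe these two empirical
estimates in words, and Remark~\ref{rem:error} covers other ways of estimating
the error rate. When $F=\infty$ every leaf is activated at once, and the fringe
is called \emph{unbounded}.

\section{Theory}

We now state the theorem and the four propositions from which it follows. All
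proofs are in Appendix~\ref{app:proof}.

Write $\eta^k(x)=\P{Y=k\mid X=x}$ and, when $\mu(A)>0$,
$\eta^k(A)=\P{Y=k\mid X\in A}$. The risk of a fixed classifier $g$ and the Bayes
risk are
\begin{align*}
  R(g)=1-\int\eta^{g(x)}(x)\,\mu(dx),
  \qquad
  L^*=1-\int\max_k\eta^k(x)\,\mu(dx).
\end{align*}
The risk $R(g_t^{(M)})$ depends on the first $t$ data points, denoted $D_t$, and
on the random choices of the algorithm. The forest is \emph{consistent} if
$\mathbb{E}[R(g_t^{(M)})\mid D_t]\to L^*$ in probability.

\begin{theorem}
  \label{thm:main}
  Suppose that no coordinate of $X$ has an atom. Then, with a bounded or an
  unbounded fringe, $R(g_t^{(M)})\to L^*$ almost surely. In particular, the
  forest is consistent.
\end{theorem}

Every distribution with a density satisfies the hypothesis. The theorem
therefore contains Theorem~1 of \citet{denil13} and its extension to a fringe of
fixed size.

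Until the last step we consider a single tree. Let $\T$ be the set of all nodes
that ever belong to it. Call a leaf \emph{permanent} if it is never split, and
let $S$ be the set of points that lie in no permanent leaf. For $x\in S$ the
depth of $A_t(x)$ tends to infinity. The first proposition shows that $S=\R^D$
when the fringe is unbounded.

\begin{proposition}
  \label{prop:split}
  Almost surely, every node and every candidate child has positive mass under
  $\mu$, and every active leaf is eventually split.
\end{proposition}

Next we measure the size of a node. Let $\nu$ be the sum of the standard normal
law and the law of the first coordinate of $X$. For a rectangle
$A=J_1\times\cdots\times J_D$ put
\begin{align*}
  \ell(A)=\sum_{j=1}^D\nu(J_j),
  \qquad
  w(A)=\mu(A)\,\ell(A).
\end{align*}
One part of $\nu$ lets $\ell$ control the diameter, and the other lets it
control the mass. On average a split removes at least a fixed fraction of the
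weight $w$, whichever candidate is chosen. This gives the first series.

\begin{proposition}
  \label{prop:size}
  Almost surely $\sum_{A\in\T}w(A)<\infty$, and consequently
  \begin{enumerate}
  \item[(a)] $\sum_{A\in\T}\mu(A)^2<\infty$;
  \item[(b)] $\diam(A_t(x))\to0$ for $\mu$-almost every $x\in S$.
  \end{enumerate}
\end{proposition}

For $A\in\T$, let $\err(A)$ be the supremum of $|\hat p_t(A)-\mu(A)|$ and
$|\hat\eta_t^k(A)-\eta^k(A)|$ over all classes $k$ and all times $t$ at which
$A$ is a leaf. The nodes of depth $d$ have $O(2^d)$ candidate children, and none
of these becomes a leaf with fewer than $\alpha(d)$ observations. Together with
\eqref{eq:alpha} this gives the second series.

\begin{proposition}
  \label{prop:error}
  Almost surely, for every $\epsilon>0$ only finitely many $A\in\T$ have
  $\err(A)>\epsilon$.
\end{proposition}

These propositions say that on $S$ the cells become small and their estimates
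become accurate, which proves the theorem for an unbounded fringe. They also
show that only finitely many nodes ever have a score above a given positive
level. A leaf can therefore wait forever only if its score tends to zero.

\begin{proposition}
  \label{prop:pure}
  Almost surely, every permanent leaf $A$ has $\max_k\eta^k(A)=1$, and
  $\eta_t^k(x)\to\eta^k(x)$ for all $k$ and $\mu$-almost every $x\notin S$.
\end{proposition}

\section{Discussion and Future Work}

We have proved the theorem of \citet{denil13} without conditioning on the stream
assignments, bounding waiting times, comparing the number of splits with the
sample size, or invoking a general consistency theorem.

The proof also avoids two delicate points of the original argument. That
argument takes the thresholds to be uniform along the side of a cell, which need
not hold for a general density. We use only their conditional quantiles, which
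are exactly uniform. It also relies on a theorem in which the voting labels do
not affect the partition, whereas with a bounded fringe they affect it through
$\hat s_t$. Proposition~\ref{prop:error} requires only that a cell be chosen
before the points it counts arrive.

The hypothesis on atoms cannot simply be dropped. Let $X=(0,U)$ with $U$ uniform
on $[0,1]$, and let $Y$ record whether $U>1/2$, so that $L^*=0$. With
probability $(e^{-\lambda}/2)^M$ every root has the first dimension as its only
candidate. No split is then ever valid, and the risk stays at $1/2$.

Like the original proof, ours gives no rate of convergence in $t$. Obtaining one
along these lines would require control of how quickly the depth grows.

\appendix

\section{Proof of Consistency}
\label{app:proof}

\subsection{A note on notation}

Let $\F_t$ be the history of the data and of the tree through step $t$. A leaf
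activated in step $t$ draws its candidate dimensions just after that step, so
the draw is independent of $\F_t$ and of the later data and marks.

We name a node by its path from the root. We name a candidate child by the path
of its parent, the index $i\le m$ of the structure point that creates it, its
dimension, and its side. The nodes of depth $d$ thus have at most $2^{d+1}mD$
candidate children in all. For each name, the time of activation or creation is
a stopping time, equal to $\infty$ if the event never happens, and the rectangle
is known at that time. There are countably many names, so an almost sure
statement about each name holds for all of them simultaneously.

\subsection{Preliminaries}

We use the fact that an iid stream starts afresh at a stopping time.

\begin{quote}
  \textbf{Restart property.} Let $\sigma$ be a stopping time and $B$ an
  $\F_\sigma$-measurable rectangle. Condition on $\F_\sigma$, on the event that
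  $\sigma<\infty$ and $\mu(B)>0$. The estimation points arriving after $\sigma$
  form an infinite iid sequence with the law of $(X,Y)$. Those that fall in $B$
  form an infinite iid sequence with the law of $(X,Y)$ given $X\in B$. The same
  holds for structure points.
\end{quote}

Indeed, $\{\sigma=t\}\in\F_t$, and the marked points after time $t$ are iid and
independent of $\F_t$. Keeping the terms of an iid sequence that lie in a set of
positive probability gives an infinite iid sequence with the conditional law. We
always follow these sequences forever, even after the algorithm has split or
discarded $B$.

We also use the inequality of \citet{hoeffding63}: the mean of $n$ iid Bernoulli
variables differs from its expectation by more than $\epsilon$ with probability
at most $2e^{-2n\epsilon^2}$.

\subsection{Proof of Proposition~\ref{prop:split}}

\begin{proof}
  Suppose a node $A$ of depth $d$ with $\mu(A)>0$ is activated at time $\sigma$,
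  and condition on $\F_\sigma$. Let $\xi_1,\ldots,\xi_m$ be the locations of the
  first $m$ structure points to fall in $A$ after $\sigma$, and put
  \begin{align}
    U_{ij}=\frac{\mu(\{x\in A: x_j\le\xi_{ij}\})}{\mu(A)},
    \label{eq:quantile}
  \end{align}
  where $\xi_{ij}$ is coordinate $j$ of $\xi_i$. Given $X\in A$, each coordinate
  of $X$ has a continuous distribution function. By the restart property, for
  each $j$ the variables $U_{1j},\ldots,U_{mj}$ are therefore independent and
  uniform on $(0,1)$. Every candidate child of $A$ has mass $U_{ij}\mu(A)$ or
  $(1-U_{ij})\mu(A)$ for some $i$ and $j$, so the first claim follows by
  induction on the depth.

  Both children of the first candidate split of $A$ receive infinitely many
  estimation points, and $A$ receives infinitely many structure points. If $A$
  were never split, both counts would reach $\beta(d)\ge\alpha(d)$, and the next
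  structure point in $A$ would force a split, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:size}}

\begin{proof}
  Suppose $A=J_1\times\cdots\times J_D$ is split in dimension $j$ into $A'$ and
  $A''$, with masses $u\mu(A)$ and $(1-u)\mu(A)$ and with $j$th sides $J'$ and
  $J''$. Then $\ell(A')=\ell(A)-\nu(J'')$ and $\ell(A'')=\ell(A)-\nu(J')$, so
  \begin{align}
    w(A)-w(A')-w(A'')
    &=\mu(A)\bigl(u\,\nu(J'')+(1-u)\,\nu(J')\bigr)\notag\\
    &\ge\min(u,1-u)\,\mu(A)\,\nu(J_j)\ge0.
    \label{eq:drop}
  \end{align}

  Now let $A$ be activated at time $\sigma<\infty$ and condition on $\F_\sigma$.
  By Proposition~\ref{prop:split}, $A$ is eventually split. Let $E_j$ be the
  event that $j$ is its only candidate dimension and that the variables
  $U_{1j},\ldots,U_{mj}$ in \eqref{eq:quantile} all lie in $[1/4,3/4]$. The
  events $E_1,\ldots,E_D$ are disjoint, and each has conditional probability at
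  least $e^{-\lambda}2^{-m}/D$. On $E_j$ the split is in dimension $j$ and has
  $\min(u,1-u)\ge1/4$, whichever candidate is chosen. With
  $\rho=e^{-\lambda}2^{-m}/(4D)$, inequality \eqref{eq:drop} gives
  \begin{align*}
    \E{w(A')+w(A'')\mid\F_\sigma}
    \le w(A)-\rho\sum_{j=1}^D\mu(A)\,\nu(J_j)=(1-\rho)\,w(A).
  \end{align*}

  Let $W_d$ be the total weight of the nodes of $\T$ at depth $d$. A node that
  is never activated has no children, so summing over the names at depth $d$
  gives $\E{W_{d+1}}\le(1-\rho)\E{W_d}$. Since $W_0=2D$,
  \begin{align*}
    \E{\sum_{A\in\T}w(A)}\le\frac{2D}{\rho}<\infty.
  \end{align*}

  Part (a) follows because $\mu(A)\le\nu(J_1)\le\ell(A)$. For part (b), note
  that
  \begin{align*}
    \int\sum_{A\in\T:\,x\in A}\ell(A)\,\mu(dx)=\sum_{A\in\T}w(A)<\infty.
  \end{align*}
  The integrand is finite almost everywhere, so $\ell(A_t(x))\to0$ for
  $\mu$-almost every $x\in S$. If the $j$th side of $A_t(x)$ is longer than
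  $2\delta$, it contains $(x_j-\delta,x_j)$ or $(x_j,x_j+\delta)$. Both
  intervals have positive normal measure, so this cannot happen for large $t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:error}}

\begin{proof}
  Fix $\epsilon>0$. Let $B$ be a candidate child of a node of depth $d$, created
  at time $\sigma<\infty$, and condition on $\F_\sigma$. Consider $c+1$
  sequences of indicators. The first records whether each estimation point after
  $\sigma$ falls in $B$. The others record, for each class $k$, whether the
  successive estimation points in $B$ after $\sigma$ have label $k$. By the
  restart property each sequence is iid, with mean $\mu(B)$ or $\eta^k(B)$
  respectively.

  Call $B$ \emph{bad} if, for one of these sequences and some $n\ge\alpha(d)$,
  the average of the first $n$ terms differs from the mean by more than
  $\epsilon$. By Hoeffding's inequality this has probability at most
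  \begin{align*}
    2(c+1)\sum_{n\ge\alpha(d)}e^{-2n\epsilon^2}
    \le C e^{-2\epsilon^2\alpha(d)},
    \qquad C=\frac{2(c+1)}{1-e^{-2\epsilon^2}}.
  \end{align*}
  The sum of these bounds over all names is
  \begin{align*}
    \sum_{d\ge0}2^{d+1}mD\,Ce^{-2\epsilon^2\alpha(d)},
  \end{align*}
  which is finite by \eqref{eq:alpha}. By the Borel--Cantelli lemma, almost
  surely only finitely many candidate children are bad.

  Every node other than the root is a candidate child $B$ of a valid split.
  Whenever $B$ is a leaf, $\hat p_t(B)$ and $\hat\eta_t^k(B)$ are therefore
  averages of initial segments of the above sequences, of length at least
  $\alpha(d)$. Hence $\err(B)\le\epsilon$ unless $B$ is bad. Apply this with
  $\epsilon=1,1/2,1/3,\ldots$ to finish.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
  We first show that for each tree and each class $k$, almost surely
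  \begin{align}
    \int|\eta_t^k-\eta^k|\,d\mu\to0.
    \label{eq:L1}
  \end{align}
  Fix an outcome for which Propositions~\ref{prop:split}--\ref{prop:error} hold.
  Let $P_tf(x)$ be the $\mu$-average of $f$ over $A_t(x)$. The operator $P_t$
  does not increase the $L^1(\mu)$ norm, and $P_t\eta^k(x)=\eta^k(A_t(x))$. For
  any bounded continuous $f$ the triangle inequality gives
  \begin{align*}
    \int_S|\eta_t^k-\eta^k|\,d\mu
    \le\int_S|\eta_t^k-P_t\eta^k|\,d\mu+\int_S|P_tf-f|\,d\mu
    +2\int|f-\eta^k|\,d\mu.
  \end{align*}
  On the right, the first integrand is at most $\err(A_t(x))$, which tends to
  $0$ on $S$ by Proposition~\ref{prop:error}. The second tends to $0$ almost
  everywhere on $S$ by Proposition~\ref{prop:size}(b). Both integrals tend to
  $0$ by bounded convergence. The last term can be made arbitrarily small,
  because bounded continuous functions are dense in $L^1(\mu)$. So the integral
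  over $S$ tends to $0$.

  With an unbounded fringe $S=\R^D$, and \eqref{eq:L1} is proved. With a bounded
  fringe, the integral over the complement of $S$ tends to $0$ by bounded
  convergence and Proposition~\ref{prop:pure}, which is proved below.

  Since $g_t(x)$ maximizes $\eta_t^k(x)$ over $k$,
  \begin{align*}
    0\le\max_k\eta^k(x)-\eta^{g_t(x)}(x)\le\sum_k|\eta_t^k(x)-\eta^k(x)|.
  \end{align*}
  Integrating and using \eqref{eq:L1} shows that the risk of each of the trees
  $g_{t,1},\ldots,g_{t,M}$ tends to $L^*$ almost surely. At every $x$ the forest
  agrees with at least one tree, so its excess error at $x$ is at most the sum
  of theirs. Hence, almost surely,
  \begin{align*}
    0\le R(g_t^{(M)})-L^*\le\sum_{i=1}^M\bigl(R(g_{t,i})-L^*\bigr)\to0.
  \end{align*}
  By bounded convergence the mean of the nonnegative variable
  $\mathbb{E}[R(g_t^{(M)})\mid D_t]-L^*$ tends to $0$, so this variable tends to
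  $0$ in probability.
\end{proof}

\subsection{Extension to a Fixed Size Fringe}

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
  Apply the strong law of large numbers to the sequences of indicators in the
  proof of Proposition~\ref{prop:error}, for all names at once. Almost surely,
  every permanent leaf $A$ satisfies $\hat p_t(A)\to\mu(A)$ and
  $\hat\eta_t^k(A)\to\eta^k(A)$, and thus
  \begin{align*}
    \hat s_t(A)\to s:=\mu(A)\bigl(1-\max_k\eta^k(A)\bigr).
  \end{align*}

  Suppose $s>0$. By Proposition~\ref{prop:split}, $A$ is never active. The
  fringe is never empty, so by the same proposition infinitely many splits
  occur. At each sufficiently late split, the vacant place goes to a leaf $B$ in
  preference to $A$, and at that time $t$
  \begin{align*}
    \mu(B)+\err(B)\ge\hat p_t(B)\ge\hat s_t(B)\ge\hat s_t(A)>s/2.
  \end{align*}
  No node is activated twice, so infinitely many nodes $B$ have $\mu(B)>s/4$ or
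  $\err(B)>s/4$. This contradicts Propositions~\ref{prop:size}(a)
  and~\ref{prop:error}.

  Hence $s=0$, and since $\mu(A)>0$ we have $\max_k\eta^k(A)=1$. Each
  $\eta^k(A)$ is then $0$ or $1$, which forces $\eta^k(x)=\eta^k(A)$ for
  $\mu$-almost every $x\in A$. For such $x$ we get $\eta_t^k(x)\to\eta^k(x)$.
  There are only countably many permanent leaves, so the proof is complete.
\end{proof}

\begin{remark}
  \label{rem:error}
  The proof uses only two properties of $\hat e_t$: it lies in $[0,1]$, and
  almost surely $\liminf_t\hat e_t(A)\ge1-\max_k\eta^k(A)$ for every permanent
  leaf $A$. No constant prediction on $A$ has an error rate below this bound.
  Theorem~\ref{thm:main} therefore holds with any strongly consistent
  $[0,1]$-valued estimate of the error rate of a leaf, such as the running
  fraction of mistakes it makes on arriving estimation points.
\end{remark}

\end{document}
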